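# Joint strong approximation of exp(o(√n)) weighted bootstrap empirical processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the empirical process of $n$ observations, indexed by a uniformly bounded class of functions, together with $b$ weighted bootstrap replicates. The weights are bounded and nonnegative, may depend on the data, and have conditional mean and variance one. Under a uniform entropy condition (VC) or a bracketing condition (BR), we couple these $b+1$ processes with independent Brownian bridges at uniform distance $O(v_n+n^{-1/2}\log b)$, where $v_n\to0$ is explicit and free of $b$. The joint approximation therefore holds whenever $\log b=o(\sqrt n)$, while Albertus and Berthet required $b=o(n^{1/5})$. This range cannot be enlarged, even for the uniform empirical distribution function. For $\log b\le n$ and in the worst case over the class, our bound has the exact order under (BR). Under (VC) with exponent at least $2$, it is sharp up to logarithmic factors in $v_n$.

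*Keywords:* weighted bootstrap, empirical processes, strong approximation, relative entropy.

*MSC Classification:* 62G09, 60F17, 60F15.

## 1 Introduction

### 1.1 The Monte-Carlo bootstrap

**Presentation.** In practice the bootstrap is run $b$ times on one sample, and the replicates are treated as independent draws from the limit law of the empirical process. For fixed $b$ this follows from the bootstrap central limit theorems of Giné and Zinn [13] and Præstgaard and Wellner [21]; see also [6]. We ask how fast $b$ may grow with $n$ if *every* replicate is to stay close to its own independent Brownian bridge.

**Earlier work.** This question comes from Albertus and Berthet [1], who build on the coupling of Berthet and Mason [4]. Their main result, Theorem 2.2 of [1], requires $b=o(n^{1/5})$. With the hypotheses recalled in section 2.1, its rate is $(b^5/n)^{1/(2+5\nu_0)}$ up to logarithms under (VC), and $(\log(n/b^5))^{-\gamma_0}$ under (BR).

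For a single replicate, Cattaneo, Masini and Underwood [7] recently coupled the bootstrap process with a copy of the empirical process over VC-type classes. Up to logarithms, their rate is $n^{-1/(6+2\nu_0)}$ when two moments are matched and $n^{-1/(4+2\nu_0)}$ when three are. They allow unbounded envelopes, which we do not. The couplings of [10] concern suprema, and the Wasserstein bounds of [11, 12] concern Euclidean norms.

**About tails.** Controlling $b$ replicates requires error bounds at probability level $e^{-t}$ with $t\approx\log b$. On the real line, Komlós, Major and Tusnády [15] give the error $(\log n+t)/\sqrt n$, and bootstrap versions appear in [2, 5]. For classes of bounded variation on $\mathbb R^d$, $d\ge2$, the dyadic couplings of Rio [22] and Cattaneo and Yu [8] contain a term $n^{-1/(2d)}\sqrt t$, in which the level multiplies the rate. An error of the form $v_n\sqrt t$ allows only $\log b=o(v_n^{-2})$, a range that shrinks as the class grows. We show that the level can be made to enter additively, through $t/\sqrt n$, however slow $v_n$ is.

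### 1.2 The weighted bootstrap

**The processes.** Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $(\mathcal X,\mathcal A)$. Fix a conditional law for a weight $Z$ given $X$ such that, for all $x$,

$$
\mathbb E(Z\mid X=x)=\operatorname{Var}(Z\mid X=x)=1,\qquad 0\le Z\le M_Z<\infty. \tag{1.1}
$$

Given the sample, the weights $Z_{i,(j)}$, $i\le n$, $j\ge1$, are independent, and $Z_{i,(j)}$ follows the law of $Z$ given $X=X_i$. Put

$$
\mathbb P_n(f)=\frac1n\sum_{i=1}^nf(X_i),\qquad
\mathbb P^*_{n,(j)}(f)=\frac{\sum_{i}Z_{i,(j)}f(X_i)}{\sum_{i}Z_{i,(j)}},
$$

with $\mathbb P^*_{n,(j)}=\mathbb P_n$ if the denominator vanishes. The processes under study are

$$
\alpha_{n,(0)}=\alpha_n=\sqrt n(\mathbb P_n-P),\qquad
\alpha_{n,(j)}=\sqrt n(\mathbb P^*_{n,(j)}-\mathbb P_n),\quad j\ge1 .
$$

**Method.** As in Eldan, Mikulincer and Zhai [11], we write a sum and a Gaussian vector as Brownian integrals and compare their instantaneous covariances. We do this after tilting the law towards an arbitrary event of probability $e^{-t}$. The tilt produces Föllmer's drift (see Lehec [18]), whose energy is of order $t$.

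The key point is that noise and drift can be transferred separately from one integral to the other. Transferring the noise produces the rate $v_n$. Transferring the drift only requires two ellipsoids to be close in Hausdorff distance, and that distance is much smaller. An entropy argument in the spirit of Marton [19] then compares probabilities of small sets, and duality turns the comparison into a coupling. We also use the covering argument of Rudelson and Vershynin [23], and the factorization norm $\gamma_2$ familiar from discrepancy theory [17, 20].

**Organization.** The main results are in section 2. Section 3 states the finite-dimensional couplings on which they rest. All proofs are in section 4.

## 2 Main results

### 2.1 The class $\mathcal F$

Throughout, $\mathcal F$ is a class of measurable functions bounded by $M_{\mathcal F}$. We assume that each member is a pointwise limit of a sequence from a fixed countable subclass, which makes the suprema below measurable. We write $\|\cdot\|_{\mathcal F}$ for the supremum norm, $d_Q$ for the $L_2(Q)$ distance, and $N$, $N_{[\,]}$ for covering and bracketing numbers. The first two hypotheses are those of [1], for $0<\varepsilon<1$.

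**Hypothesis (VC).** *For some $c_0,\nu_0>0$, $\sup_QN(\mathcal F,\varepsilon,d_Q)\le c_0\varepsilon^{-\nu_0}$, where $Q$ ranges over all probability measures.*

**Hypothesis (BR).** *For some $b_0>0$ and $0<r_0<1$, $\log N_{[\,]}(\mathcal F,\varepsilon,d_P)\le b_0^2\varepsilon^{-2r_0}$. Set $\gamma_0=(1-r_0)/(2r_0)$.*

**Hypothesis (D).** *$\mathcal F$ is $P$-Donsker and $\log N(\mathcal F,\varepsilon,d_P)=o\big(\varepsilon^{-2}(\log 1/\varepsilon)^{-4}\big)$ as $\varepsilon\to0$.*

Each of (VC) and (BR) implies (D). By Sudakov's minoration, every bounded Donsker class satisfies (D) with the logarithmic factor removed. A *$P$-Brownian bridge* $\mathbb G$ is a centered Gaussian process on $\mathcal F$ with covariance $P(fg)-P(f)P(g)$ and $d_P$-uniformly continuous paths.

### 2.2 Strong approximations

**Theorem 2.1.** *Assume (1.1) and (D). There are a constant $C$ and a sequence $v_n\to0$, depending only on $(\mathcal F,P,M_Z)$, with the following property. For each $n\ge3$, one can define on one probability space the sample, all the weights, and independent $P$-Brownian bridges $\mathbb G_{n,(0)},\mathbb G_{n,(1)},\dots$ such that*

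$$
\mathbb P\Big(\|\alpha_{n,(j)}-\mathbb G_{n,(j)}\|_{\mathcal F}>C\Big(v_n+\frac t{\sqrt n}\Big)\Big)\le e^{-t}\qquad\text{for all } j\ge0,\ t\ge0. \tag{2.1}
$$

*The sequence $(\mathbb G_{n,(j)})_{j\ge1}$ is independent of the sample. One may take*

$$
v_n=\frac{(\log n)^2}{n^{1/\nu_0}}+\frac{(\log n)^5}{\sqrt n}\quad\text{under (VC)},\qquad
v_n=(\log n)^{-\gamma_0}\quad\text{under (BR)}.
$$

Write $E_{n,b}=\max_{0\le j\le b}\|\alpha_{n,(j)}-\mathbb G_{n,(j)}\|_{\mathcal F}$.

**Theorem 2.2.** *In the setting of Theorem 2.1, for every $\theta>0$ there is $C_\theta$ such that, for all $n\ge3$ and all $b\ge1$,*

$$
\mathbb P\Big(E_{n,b}>C_\theta\Big(v_n+\frac{\log b}{\sqrt n}\Big)\Big)\le\frac1{n^\theta}.
$$

**Comments.** One construction serves all $b$, and the bound has the same order as for a single replicate as long as $\log b\le\sqrt n\,v_n$. Under (VC), the exponent $1/(2+5\nu_0)$ of [1] also improves to $\min(1/\nu_0,1/2)$. The coupling is built for each $n$ separately. We do not treat the raking-ratio processes of [1].

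### 2.3 Lower bounds

**Theorem 2.3.** *Let $P$ be uniform on $[0,1]$ and assume (1.1). The following bounds hold with probability tending to one, for any joint construction of the $\alpha_{n,(j)}$ with mutually independent $P$-Brownian bridges.*

*(i) If $\mathcal F$ contains the indicators of all intervals $[0,x]$ and $b_n\to\infty$, then*
$$E_{n,b_n}\ge\frac{\min(\log b_n,n)}{9\sqrt n}.$$

*(ii) For each $\nu_0\ge2$ there is a class satisfying (VC) and containing these indicators for which $E_{n,0}\ge c\,n^{-1/\nu_0}$. For each $r_0\in(0,1)$ there is a class satisfying (BR) and containing these indicators for which $E_{n,0}\ge c(\log n)^{-\gamma_0}$. Here $c>0$ does not depend on $n$.*

Thus, for $\log b\le n$, the worst-case order of $E_{n,b}$ under (BR) is exactly $(\log n)^{-\gamma_0}+n^{-1/2}\log b$. Under (VC) with $\nu_0>2$, the only gap is the factor $(\log n)^2$ in the first term.

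The obstruction in (i) is the positivity of the weights. Huang, Lin, Wang and Pang [14] used positivity in this way for a single empirical process. Lower bounds for a single process go back to Beck [3].

### 2.4 Number of replicates and Monte-Carlo quantiles

**Corollary 1.** *Assume (1.1) and (D). If $\log b_n=o(\sqrt n)$, there are constructions with independent bridges for which $E_{n,b_n}\to0$ in probability. If $P$ is uniform on $[0,1]$ and $\mathcal F$ contains the indicators of all intervals $[0,x]$, this condition is also necessary.*

**Corollary 2.** *In the setting of Theorem 2.2, the following holds with probability at least $1-n^{-\theta}$. For all $1$-Lipschitz maps $\phi:\ell^\infty(\mathcal F)\to\mathbb R$ and all $k\le b$, the $k$-th order statistics of $(\phi(\alpha_{n,(j)}))_{1\le j\le b}$ and of $(\phi(\mathbb G_{n,(j)}))_{1\le j\le b}$ differ by at most $C_\theta(v_n+n^{-1/2}\log b)$.*

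## 3 Finite-dimensional results

In this section and in sections 4.1–4.5, $c$, $C$ and $\kappa$ denote positive universal constants, which may change from line to line.

### 3.1 Distances

Fix nonempty finite sets $I_0\subset\dots\subset I_p=I$, maps $\pi_k:I_k\to I_{k-1}$, and a closed convex symmetric set $\mathcal Y\subset[-1,1]^I$. We write $\|\cdot\|$, $|\cdot|$ and $|\cdot|_1$ for the maximum, Euclidean and $\ell_1$ norms, and $(e_f)$ for the canonical basis of $\mathbb R^I$. For a matrix $J$ with rows indexed by $I$, $\|J\|_0$ is the largest Euclidean norm of a row with index in $I_0$.

**Between covariances.** For positive semidefinite matrices $\Sigma,\Sigma'$ on $\mathbb R^I$, put $|\phi|_\Sigma=(\phi^T\Sigma\phi)^{1/2}$ and

$$
\mathsf h(\Sigma,\Sigma')=\sup_{|\phi|_1\le1}\big||\phi|_\Sigma-|\phi|_{\Sigma'}\big|,\qquad
\mathsf d(\Sigma,\Sigma')=\inf\max_{f\in I_0}\big(\mathbb E(U_f-U'_f)^2\big)^{1/2}.
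$$

The infimum is over pairs $(U,U')$ with $\mathbb EUU^T=\Sigma$ and $\mathbb EU'U'^T=\Sigma'$. Clearly $\mathsf d(AA^T,A'A'^T)\le\|A-A'\|_0$ for matrices of the same size. If they have at least $2|I|$ columns, then

$$
\mathsf d(AA^T,A'A'^T)=\min_{O\text{ orthogonal}}\|A-A'O\|_0. \tag{3.1}
$$

Indeed, the coordinates of $(U,U')$ span a subspace of $L_2$ of dimension at most $2|I|$, and two factorizations of a matrix of the same size differ by an orthogonal factor.

The letter $\delta$ stands for either $\mathsf h$ or $\mathsf d$. Both are continuous pseudometrics, and $\delta(\lambda\Sigma,\lambda\Sigma')=\sqrt\lambda\,\delta(\Sigma,\Sigma')$. Moreover $\delta^2$ is jointly convex. For $\mathsf h$ this is the convexity of $(\sqrt x-\sqrt y)^2$, and for $\mathsf d$ it follows by mixing pairs $(U,U')$.

**Between laws.** For random vectors in $\mathbb R^I$ let

$$
\mathsf T_\kappa(U,V)=\inf\ \kappa\log\mathbb E\exp(\|U-V\|/\kappa),
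$$

the infimum being over all couplings of their laws. It is attained, nonincreasing in $\kappa$, and lower semicontinuous for weak convergence. Gluing and Hölder's inequality give

$$
\mathsf T_{\kappa+\kappa'}(U,W)\le\mathsf T_\kappa(U,V)+\mathsf T_{\kappa'}(V,W). \tag{3.2}
$$

Optimal couplings can be chosen measurably in the marginals [25, Corollary 5.22]. Hence, given a random element $\xi$, a random vector $U$ and a law $\nu$, an extension of the probability space carries $V\sim\nu$, *independent of $\xi$*, such that

$$
\kappa\log\mathbb E\big(e^{\|U-V\|/\kappa}\mid\xi\big)=\mathsf T_\kappa\big(\mathcal L(U\mid\xi),\nu\big). \tag{3.3}
$$

### 3.2 Couplings

The norm $\gamma_2(A)$ of a matrix is the least $\rho$ such that $A_{fi}=\langle b_f,v_i\rangle$ for Euclidean vectors with $|b_f|\le\rho$ and $|v_i|\le1$. Let

$$
\rho_m=1\vee\sup\big\{\gamma_2\big((y_i(f))_{f\in I_0,\,i\le m}\big):y_1,\dots,y_m\in\mathcal Y\big\}.
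$$

Direct sums give $\rho_{km}\le\sqrt k\rho_m$, and trivially $\rho_m\le|I_0|^{1/2}$. For an integer $m\ge\max(3,e^p)$, put $\ell=\log m$, $\ell_k=\log(m|I_k|)$ and

$$
\Lambda_m=\ell^4\ell_p+\rho_m\ell\,\ell_0,\qquad
\mathcal E_m(\Sigma)=\sum_{k=1}^p\sqrt{\ell_k}\,\max_{f\in I_k}|e_f-e_{\pi_kf}|_\Sigma,
$$

$$
\Delta_m(\Sigma,\Sigma')=\Lambda_m+\mathcal E_m(\Sigma')+\mathsf h(\Sigma,\Sigma')^2+\sqrt{\ell_0}\,\mathsf d(\Sigma,\Sigma').
$$

Since $p\le\ell$, we have $|\mathcal E_m(\Sigma)-\mathcal E_m(\Sigma')|\le2p\sqrt{\ell_p}\,\mathsf h(\Sigma,\Sigma')\le\Lambda_m+\mathsf h(\Sigma,\Sigma')^2$. Therefore

$$
\Delta_m(\Sigma',\Sigma)\le2\Delta_m(\Sigma,\Sigma'). \tag{3.4}
$$

Call a random vector *elementary* if it is either centered Gaussian with variances at most $m$, or of the form $\sum_{i\le m}\epsilon_iy_i$ with fixed $y_i\in\mathcal Y$. Here and below the $\epsilon_i$ are independent symmetric signs.

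**Proposition 1.** *Let $U$ and $U'$ be elementary with covariances $\Sigma$ and $\Sigma'$, and let $U'$ be Gaussian. Then $\mathsf T_\kappa(U,U')\le C\Delta_m(\Sigma,\Sigma')$.*

**Proposition 2.** *Let $S$ be a sum of $n\ge\max(3,e^p)$ independent centered vectors with values in $\mathcal Y$, and let $\Sigma$ be its covariance. Let $U'$ be centered Gaussian with covariance $\Sigma'$ and variances at most $n$. Then $\mathsf T_\kappa(S,U')\le C\Delta_n(\Sigma,\Sigma')$.*

The tail scale $\kappa$ is universal: neither $\rho_m$ nor the dimension affects it.

## 4 Proofs

We use Talagrand's concentration inequality for signs [16] in the following form. If $N$ is a seminorm with $N(x)\le\sigma|x|$, then

$$
\mathbb E\exp\big(c\,(N(\epsilon)-\mathbb EN(\epsilon))^2/\sigma^2\big)\le2. \tag{4.1}
$$

Set $a_{\mathsf h}^2=\ell^3\ell_p$ and $a_{\mathsf d}^2=\rho_m^2\ell\,\ell_0$.

### 4.1 Empirical covariances

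**Lemma 1.** *Let $Y_1,\dots,Y_m$ be independent with values in $\mathcal Y$, and $\hat\Sigma=\sum_iY_iY_i^T$. Then*

$$
\log\mathbb E\exp\big(c\,\delta(\hat\Sigma,\mathbb E\hat\Sigma)^2\big)\le Ca_\delta^2, \tag{4.2}
$$

$$
\log\mathbb E\exp\big(c\,\Delta_m(\hat\Sigma,\mathbb E\hat\Sigma)\big)\le C\big(\Lambda_m+\mathcal E_m(\mathbb E\hat\Sigma)\big). \tag{4.3}
$$

*Proof.* **Step 1.** By convexity of $\delta^2$, we may replace $\mathbb E\hat\Sigma$ in (4.2) by an independent copy $\hat\Sigma'=\sum_iY'_iY_i'^T$. Condition on the matrix $Y$ with columns $Y_1,\dots,Y_m,Y'_1,\dots,Y'_m$, and exchange each pair $(Y_i,Y_i')$ independently with probability $1/2$. This preserves the law of $(\hat\Sigma,\hat\Sigma')$, and afterwards

$$
\hat\Sigma+\hat\Sigma'=YY^T,\qquad\hat\Sigma-\hat\Sigma'=YD_xY^T,\qquad x=(\epsilon,-\epsilon),\quad D_x=\operatorname{diag}(x).
$$

Let $K=\{Y^T\phi:|\phi|_1\le1\}\subset[-1,1]^{2m}$. Define two seminorms on $\mathbb R^{2m}$:

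$$
N_{\mathsf h}(x)=\sup_{\psi\in K\setminus\{0\}}\frac{|\sum_ix_i\psi_i^2|}{|\psi|},\qquad
N_{\mathsf d}(x)=\inf\{\|YL\|_0:L+L^T=D_x\}.
$$

Both are at most $|x|$, by Cauchy–Schwarz for the first and by taking $L=D_x/2$ for the second.

The inequality $|\sqrt u-\sqrt v|\le|u-v|/\sqrt{u+v}$ gives $\mathsf h(\hat\Sigma,\hat\Sigma')\le N_{\mathsf h}(x)$. If $L+L^T=D_x$ and $J=YL$, then

$$
2\hat\Sigma+JJ^T=(Y+J)(Y+J)^T,\qquad2\hat\Sigma'+JJ^T=(Y-J)(Y-J)^T.
$$

Adding $JJ^T$ moves a matrix by at most $\|J\|_0$ in the distance $\mathsf d$. Hence $\sqrt2\,\mathsf d(\hat\Sigma,\hat\Sigma')\le4N_{\mathsf d}(x)$.

By the triangle and Jensen inequalities, $\mathbb EN_\delta(\epsilon,-\epsilon)\le2\mathbb EN_\delta(\bar\epsilon)$, where $\bar\epsilon$ consists of $2m$ independent signs. In view of (4.1), the bound (4.2) follows once we show $\mathbb EN_\delta(\bar\epsilon)\le Ca_\delta$.

**Step 2.** We bound $N_{\mathsf h}$ as in [23]. Each point of $K$ is the mean of a random signed row of $Y$. By Hoeffding's inequality and a union bound, it lies within $u\le1$, in maximum norm, of an average of $\lceil2u^{-2}\log(8m)\rceil$ signed rows. So $\log N(K,u,\|\cdot\|)\le Cu^{-2}\ell\ell_p$.

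For $r\ge1$, consider the process $r^{-1}\sum_i\bar\epsilon_i\psi_i^2$ indexed by $\{\psi\in K:|\psi|\le r\}$, and let $\xi_r$ be the supremum of its absolute value. Its increments are subgaussian with parameter $2\|\psi-\psi'\|$, and are bounded by $4m\|\psi-\psi'\|$. Chaining down to the scale $1/m$ gives

$$
\mathbb E\xi_r\le C+C\int_{1/m}^1\frac{\sqrt{\ell\ell_p}}u\,du\le Ca_{\mathsf h}.
$$

Now $N_{\mathsf h}(\bar\epsilon)\le1+2\max_r\xi_r$, where $r$ takes $O(\ell)$ dyadic values. Each $\xi_r$ satisfies (4.1) with $\sigma=1$. Thus $\mathbb EN_{\mathsf h}(\bar\epsilon)\le Ca_{\mathsf h}$.

**Step 3.** For $f\in I_0$, write the row $f$ of $Y$ as $b_f^TV$, where $|b_f|\le\sqrt2\rho_m$ and the columns of $V$ have norm at most one. The matrix $V^TV$ has diagonal entries at most $1$ and eigenvalues at most $2m$. Let $Q_0$ be its spectral projection on $[0,1]$, and $Q_k$ the one on $(2^{k-1},2^k]$, for $1\le k\le\lceil\log_22m\rceil$. Put

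$$
P_k=Q_0+\dots+Q_{k-1}+\tfrac12Q_k,\qquad L=\sum_kP_kD_{\bar\epsilon}Q_k.
$$

Then $L+L^T=D_{\bar\epsilon}$. We have $(Q_k)_{ii}\le2^{1-k}$, because $Q_k\preceq2^{1-k}V^TV$ for $k\ge1$. We also have $|P_kV^Tb_f|^2\le2^k|b_f|^2$. The $Q_k$ have orthogonal ranges, so

$$
\mathbb E|L^TV^Tb_f|^2=\sum_k\sum_i(Q_k)_{ii}(P_kV^Tb_f)_i^2\le C\rho_m^2\ell.
$$

The vector $L^TV^Tb_f$ is linear in $\bar\epsilon$, so its norm satisfies (4.1) with $\sigma^2$ equal to this second moment. Taking the maximum over $I_0$ gives $\mathbb E\|YL\|_0\le Ca_{\mathsf d}$. This proves (4.2).

**Step 4.** Let $\lambda=\sqrt{\ell_0}/a_{\mathsf d}\le1$. Then $\sqrt{\ell_0}\,\mathsf d\le\lambda a_{\mathsf d}^2+\lambda\mathsf d^2$ and $\lambda a_{\mathsf d}^2\le\Lambda_m$. So (4.3) follows from (4.2) by the Jensen and Cauchy–Schwarz inequalities. $\square$

### 4.2 Brownian representation

Let $B$ be the canonical Brownian motion in dimension $m+2|I|$, under the Wiener measure $\mathsf P$. For $i\le m$, let $\tau_i$ be the exit time of $B_i$ from $(-1,1)$. Put $J_s=\{i\le m:\tau_i>s\}$ and $q(s)=\mathsf P(\tau_1>s)$.

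We have $\int_0^\infty q=1$ and $\mathbb Ee^{\tau_1}=1/\cos\sqrt2<7$. The mean exit time is at most $1$ from any starting point, so $q(s+4)\le q(s)/4$.

An elementary vector with covariance $\Sigma$ has the law of

$$
U(B)=\int_0^\infty a(s,J_s)\,dB_s, \tag{4.4}
$$

where the matrix $a$ is chosen as follows.

- For a sum of signs, $a(s,J)$ has $i$-th column $y_i$ if $i\in J$, and zero otherwise. Then $U(B)=\sum_iy_iB_i(\tau_i)$.
- For a Gaussian vector, $a(s,J)=\sqrt{q(s)}A$ with $AA^T=\Sigma$. Then $U(B)=-A\int_0^\infty B_s\,d\sqrt{q(s)}$.

These pathwise formulas define $U$ as a Borel function of the path. They show that (4.4) remains valid for any continuous semimartingale whose law is absolutely continuous with respect to $\mathsf P$. Put $\Sigma(s,J)=a(s,J)a(s,J)^T$ and

$$
R_\delta(B)^2=\int_0^\infty\delta\big(\Sigma(s,J_s),q(s)\Sigma\big)^2ds.
$$

**Lemma 2.** *We have $\log\mathbb E\exp(cR_\delta(B)^2)\le C\ell a_\delta^2$.*

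*Proof.* In the Gaussian case $R_\delta=0$. For a sum of signs, write $\Sigma_s=\Sigma(s,J_s)$ and $x(s)=\delta(\Sigma_s,q(s)\Sigma)$.

Fix $s\in[0,4)$. Set $s_{-1}=0$, $s_k=s+4k$ and $q_k=q(s_k)/q(s_{k-1})$. Given $J_{s_0},\dots,J_{s_{k-1}}$, the elements of $J_{s_{k-1}}$ remain in $J_{s_k}$ independently, each with probability $q_k$. So (4.2) applies conditionally to $\zeta_k=\delta(\Sigma_{s_k},q_k\Sigma_{s_{k-1}})$. With $k_0=\lceil\ell\rceil$, this yields

$$
\log\mathbb E\exp\Big(c\sum_{0\le k<k_0}\zeta_k^2\Big)\le C\ell a_\delta^2.
$$

We have $x(s_0)=\zeta_0$. For $k\ge1$, the triangle inequality and $q_k\le1/4$ give $x(s_k)\le\zeta_k+x(s_{k-1})/2$. Hence $\sum_{k<k_0}x(s_k)^2\le4\sum_{k<k_0}\zeta_k^2$. Averaging over $s$ and using Jensen's inequality gives the required bound for $\int_0^{4k_0}x^2$.

Finally $x(s)^2\le2|J_s|+2mq(s)$, so $\int_{4k_0}^\infty x^2\le2\sum_i(\tau_i-\ell)_++14$. Since $\mathbb E\exp\sum_i(\tau_i-\ell)_+\le(1+7/m)^m\le e^7$, the Cauchy–Schwarz inequality concludes. $\square$

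### 4.3 Comparison of small sets

For $A\subset\mathbb R^I$, let $A^r$ be its closed $r$-neighbourhood for $\|\cdot\|$.

**Lemma 3.** *Let $U,U'$ be elementary with covariances $\Sigma,\Sigma'$, and let $0\le t\le m$. If $A$ is closed and $\mathbb P(U\in A)\ge e^{-t}$, then*

$$
\mathbb P(U'\in A^r)\ge(1-m^{-2})e^{-t},\qquad r=C\big(\Delta_m(\Sigma,\Sigma')+t\big).
$$

*Proof.* Represent $U$ and $U'$ as in (4.4), with primes on the objects attached to $U'$. Let $\eta=m^{-8}$.

**Step 1.** We first tilt the Wiener measure. Define $\mathsf Q$ by the density

$$
D=(1-\eta)\frac{\mathbf 1\{U(B)\in A\}}{\mathsf P(U(B)\in A)}+\eta\in[\eta,e^t].
$$

Then $\mathsf Q(U(B)\in A)\ge1-\eta$. By martingale representation and Girsanov's theorem, there is a predictable process $u$ such that $W=B-\int_0^\cdot u_sds$ is a $\mathsf Q$-Brownian motion and

$$
\log D=\int_0^\infty u\cdot dW+\tfrac12\mathcal I,\qquad\mathcal I=\int_0^\infty|u_s|^2ds.
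$$

The variable $\mathcal I$ is integrable because $D$ is bounded above and below. Since $\log D\le t$,

$$
\mathbb E_{\mathsf Q}\mathcal I\le2t,\qquad
\mathbb E_{\mathsf Q}e^{\mathcal I/8}\le e^{t/2}\,\mathbb E_{\mathsf Q}\exp\Big(-\tfrac12\int u\cdot dW-\tfrac18\mathcal I\Big)\le e^{t/2}. \tag{4.5}
$$

**Step 2.** We now build a second path. For each $(s,J,J',u)$, choose an orthogonal matrix $O(s,J,J')$ and a vector $v(s,J,J',u)$ with $|v|\le|u|$ such that

$$
\begin{aligned}
\|a(s,J)-a'(s,J')O\|_0&=\mathsf d\big(\Sigma(s,J),\Sigma'(s,J')\big),\\
\|a(s,J)u-a'(s,J')v\|&\le\mathsf h\big(\Sigma(s,J),\Sigma'(s,J')\big)\,|u|.
\end{aligned} \tag{4.6}
$$

The first choice is possible by (3.1). The second is possible by the minimax identity

$$
\min_{|v|\le|u|}\|au-a'v\|=\max_{|\phi|_1\le1}\big(\langle a^T\phi,u\rangle-|a'^T\phi|\,|u|\big).
$$

Both choices minimize continuous functions over compact sets, so they can be made Borel. Define $B'$ by $B'_0=0$ and

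$$
dB'_s=O(s,J_s,J'_s)\,dW_s+v(s,J_s,J'_s,u_s)\,ds,
$$

where $J'_s$ is the set of indices $i\le m$ for which $B'_i$ has not left $(-1,1)$ by time $s$. The coefficients depend on $B'$ only through $J'$, which jumps at most $m$ times. The equation is therefore solved by integrating from one jump to the next.

By Lévy's theorem, $W'=\int O\,dW$ is a $\mathsf Q$-Brownian motion. Let $L=\exp(-\int v\cdot dW'-\frac12\int|v|^2)$. For Borel $g\ge0$,

$$
\mathbb E_{\mathsf Q}\big(Lg(B')\big)\le\mathbb E_{\mathsf P}\,g(B). \tag{4.7}
$$

To see this, stop the drift when its energy reaches a level $z$. Girsanov's theorem gives equality for the stopped objects. These coincide with $L$ and $B'$ on $\{\int|v|^2<z\}$, and we let $z\to\infty$.

In particular, the law of $B'$ is absolutely continuous with respect to $\mathsf P$. Also $\mathbb E_{\mathsf Q}\log L\ge-\frac12\mathbb E_{\mathsf Q}\mathcal I\ge-t$. So (4.7) and Jensen's inequality give, for bounded Borel $F$,

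$$
\mathbb E_{\mathsf Q}F(B')\le t+\log\mathbb E_{\mathsf P}e^{F(B)}. \tag{4.8}
$$

**Step 3.** By Markov's inequality, each of the following six bounds fails with $\mathsf Q$-probability at most $\eta$.

- The bound $\mathcal I\le C(t+\ell)$, by (4.5).
- The bound $-\log L\le\mathcal I+8\ell$, because $\exp(\int v\cdot dW'-\frac12\int|v|^2)$ has mean at most one.
- For each $\delta$, the bound $R_\delta(B)^2\le C(\ell a_\delta^2+t)$, by Lemma 2 and $D\le e^t$.
- For each $\delta$, the bound $cR'_\delta(B')^2+\log L\le C\ell a_\delta^2$, by Lemma 2 and (4.7).

Let $\Omega_0$ be the event where all six hold, and write $\delta_s=\delta(\Sigma(s,J_s),\Sigma'(s,J'_s))$. Since $\int q=1$, on $\Omega_0$ we have

$$
\Big(\int_0^\infty\delta_s^2ds\Big)^{1/2}\le R_\delta(B)+\delta(\Sigma,\Sigma')+R'_\delta(B')\le H_\delta,
$$

where $H_\delta=\delta(\Sigma,\Sigma')+C(\sqrt\ell\,a_\delta+\sqrt t)$ is deterministic.

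**Step 4.** Decompose

$$
U(B)-U'(B')=M+\int_0^\infty(au-a'v)\,ds,\qquad M=\int_0^\infty(a-a'O)\,dW.
$$

By (4.6) and Cauchy–Schwarz, the drift term has norm at most $H_{\mathsf h}\sqrt{\mathcal I}$ on $\Omega_0$. For the martingale term we use

$$
\|M\|\le\max_{f\in I_0}|M_f|+\sum_{k=1}^p\max_{f\in I_k}|M_f-M_{\pi_kf}|.
$$

On $\Omega_0$, the bracket of $M_f$ is at most $H_{\mathsf d}^2$ for $f\in I_0$. For $\phi=e_f-e_{\pi_kf}$ we have $|\phi|_1\le2$, hence

$$
|(a-a'O)^T\phi|\le2\sqrt{q(s)}\,|\phi|_{\Sigma'}+4\mathsf h\big(\Sigma'(s,J'_s),q(s)\Sigma'\big)+2\mathsf h_s.
$$

So the bracket of $\phi^TM$ is at most $(2|\phi|_{\Sigma'}+6H_{\mathsf h})^2$ on $\Omega_0$.

A continuous local martingale $N$ started at zero satisfies $\mathsf Q(|N_\infty|>z\sqrt{2y},\ \langle N\rangle_\infty\le z^2)\le2e^{-y}$. Apply this with $y=\log(2|I_k|/\eta)\le9\ell_k$ at each level $k=0,\dots,p$. Outside a further set of probability $(p+1)\eta$, we get on $\Omega_0$

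$$
\|U(B)-U'(B')\|\le C\Big(\sqrt{\ell_0}\,H_{\mathsf d}+\mathcal E_m(\Sigma')+p\sqrt{\ell_p}\,H_{\mathsf h}+H_{\mathsf h}\sqrt{t+\ell}\Big).
$$

Now $\sqrt{\ell_0}H_{\mathsf d}\le C(\sqrt{\ell_0}\,\mathsf d(\Sigma,\Sigma')+\Lambda_m+t)$, $H_{\mathsf h}^2\le C(\mathsf h(\Sigma,\Sigma')^2+\Lambda_m+t)$ and $p^2\ell_p\le\Lambda_m$. The right-hand side is therefore at most $r=C(\Delta_m(\Sigma,\Sigma')+t)$. Adding the failure probabilities gives

$$
\mathsf Q(U'(B')\in A^r)\ge1-(p+8)\eta\ge1-m^{-5}.
$$

**Step 5.** Apply (4.8) to $F=z\mathbf 1\{U'\in A^r\}$ with $z=t+5\ell$. This gives $z(1-m^{-5})\le t+\log(1+e^z\,\mathbb P(U'\in A^r))$, and therefore

$$
\mathbb P(U'\in A^r)\ge e^{-t}\big(1-(z+1)m^{-5}\big)\ge e^{-t}(1-m^{-2}).\qquad\square
$$

### 4.4 Proof of Proposition 1

Let $\mu,\nu$ be the laws of $U,U'$, and write $\Delta=\Delta_m(\Sigma,\Sigma')\ge1$.

**Step 1.** We claim that, with $r(u)=C(\Delta+\log(1/u))$, for all closed $A$ and all $0<u\le1/2$,

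$$
\mu(A)\ge u\ \Rightarrow\ \nu(A^{r(u)})>u,\qquad\nu(A)\ge u\ \Rightarrow\ \mu(A^{r(u)})>u. \tag{4.9}
$$

Let $t=\log(1/u)$ and suppose first that $t\le m$. Write $\Phi$ for the standard normal distribution function. The Gaussian isoperimetric inequality [16] and the concavity of $\log\Phi$ show that, for $w\le1/2$, the bound $\nu(A)\ge w$ implies

$$
\nu(A^1)\ge\Phi\big(\Phi^{-1}(w)+m^{-1/2}\big)\ge2\Phi(m^{-1/2})\,w\ge\big(1+\tfrac12m^{-1/2}\big)w.
$$

Note that $(1+\frac12m^{-1/2})(1-m^{-2})>1$. For the first implication in (4.9), apply Lemma 3 and then this enlargement. For the second, enlarge first and then apply Lemma 3 with $U$ and $U'$ exchanged, using (3.4).

Suppose now that $t>m$. Under both laws, each coordinate is subgaussian with variance parameter $m$. The centered ball of radius $z=\sqrt{2m(t+\log4|I|)}\le2t+\log(4|I|)$ thus has mass at least $1-u/2$ for both. A set of mass at least $u$ meets this ball, so its $2z$-neighbourhood contains the ball. This proves (4.9).

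**Step 2.** Let $g(x)=e^{x/\kappa}$. By Kantorovich duality [25, Theorem 5.10], $\inf\mathbb Eg(\|U-U'\|)$ is the supremum of $\int\varphi\,d\mu-\int\psi\,d\nu$ over bounded continuous functions with $\varphi(x)-\psi(y)\le g(\|x-y\|)$. Fix such a pair. Let $q_\varphi$ and $q_\psi$ be their quantile functions under $\mu$ and $\nu$, and let $u\le1/2$.

The set $A=\{\varphi\ge q_\varphi(1-u)\}$ has $\mu$-mass at least $u$, and $\psi\ge q_\varphi(1-u)-g(r(u))$ on $A^{r(u)}$. By (4.9),

$$
q_\varphi(1-u)-q_\psi(1-u)\le g(r(u)).
$$

The second implication of (4.9), applied to $\{\psi\le q_\psi(u)\}$, similarly gives $q_\varphi(u)-q_\psi(u)\le g(r(u))$. Integrate over $u$, and take $\kappa=2C$ with $C$ the constant in $r(u)$:

$$
\int\varphi\,d\mu-\int\psi\,d\nu\le2\int_0^{1/2}g(r(u))\,du=2\sqrt2\,e^{\Delta/2}.
$$

Hence $\mathsf T_\kappa(U,U')\le C\Delta$. $\square$

### 4.5 Proof of Proposition 2

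We use a dyadic halving of the sample. Let $S_k$ be a sum of $2^k$ independent copies of $S$. It is a sum of $m=2^kn$ independent vectors $Y_i$. With independent copies $Y'_i$ and $D_i=(Y_i-Y'_i)/2\in\mathcal Y$,

$$
S_k\overset d=\tfrac12\sum_i(Y_i+Y'_i)+\sum_i\epsilon_iD_i.
$$

The first term on the right is distributed as $S_{k+1}/2$. Given $(Y_i,Y_i')_i$, the second is elementary, with a covariance $\hat\Sigma=\sum_iD_iD_i^T$ of mean $2^{k-1}\Sigma$.

By Proposition 1 and (3.3), the second term can be coupled with a vector $G_k\sim N(0,2^{k-1}\Sigma)$ that is independent of $(Y_i,Y'_i)_i$. For $\kappa$ large enough, (4.3) then gives

$$
\mathsf T_\kappa\big(S_k,\tfrac12S_{k+1}+G_k\big)\le C\big(\Lambda_m+\mathcal E_m(2^{k-1}\Sigma)\big)\le C(k+1)^52^{k/2}\big(\Lambda_n+\mathcal E_n(\Sigma)\big).
$$

Let $U_k$ be the sum of $2^{-k}S_k$ and an independent $N(0,(1-2^{-k})\Sigma)$ vector. Multiply the coupling above by $2^{-k}$ and add that Gaussian vector to both sides. We obtain

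$$
\mathsf T_{2^{-k}\kappa}(U_k,U_{k+1})\le C(k+1)^52^{-k/2}\big(\Lambda_n+\mathcal E_n(\Sigma)\big).
$$

Now $U_0=S$, and $U_k$ converges weakly to $N(0,\Sigma)$. By (3.2) and lower semicontinuity,

$$
\mathsf T_{2\kappa}\big(S,N(0,\Sigma)\big)\le C\big(\Lambda_n+\mathcal E_n(\Sigma)\big)\le C\Delta_n(\Sigma,\Sigma'),
$$

where the last step uses (3.4). Finally, apply Proposition 1 to the pair $N(0,\Sigma)$, $N(0,\Sigma')$ and use (3.2) once more. $\square$

### 4.6 Proof of Theorems 2.1 and 2.2

From now on, constants may depend on $(\mathcal F,P,M_Z)$. After rescaling $\mathcal F$, we may assume $2M_{\mathcal F}M_Z\le1$. We may also assume that $n$ is large, since for finitely many $n$ any independent bridges satisfy (2.1) with a large $C$. Write $\bar f=f-P(f)$.

**Step 1.** We linearize the replicates. Put $\tilde\alpha_{(0)}=\alpha_n$ and, for $j\ge1$,

$$
\tilde\alpha_{(j)}(f)=\frac1{\sqrt n}\sum_{i=1}^n(Z_{i,(j)}-1)\bar f(X_i).
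$$

Fix $j\ge1$. Let $\bar Z$ be the mean of the $Z_{i,(j)}$, and $\zeta=\sqrt n|\bar Z-1|$. Then $\bar Z(\alpha_{n,(j)}+\alpha_n)=\tilde\alpha_{(j)}+\alpha_n$, so

$$
\alpha_{n,(j)}-\tilde\alpha_{(j)}=(1-\bar Z)(\alpha_{n,(j)}+\alpha_n).
$$

If $\bar Z\ge1/2$, then $\|\alpha_{n,(j)}+\alpha_n\|_{\mathcal F}\le2\|\tilde\alpha_{(j)}+\alpha_n\|_{\mathcal F}$. Otherwise this norm is at most $\sqrt n\le2\zeta$. In both cases,

$$
\sqrt n\,\|\alpha_{n,(j)}-\tilde\alpha_{(j)}\|_{\mathcal F}\le2\zeta\big(\zeta+\|\alpha_n\|_{\mathcal F}+\|\tilde\alpha_{(j)}\|_{\mathcal F}\big).
$$

Symmetrization and the contraction principle give $\mathbb E\|\tilde\alpha_{(j)}\|_{\mathcal F}\le4M_Z\mathbb E\|\alpha_n\|_{\mathcal F}$, which is bounded in $n$ because $\mathcal F$ is bounded and Donsker. By the bounded differences inequality, the three variables on the right are subgaussian, uniformly in $n$. Hence, with probability at least $1-e^{-t}$,

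$$
\|\alpha_{n,(j)}-\tilde\alpha_{(j)}\|_{\mathcal F}\le C(1+t)/\sqrt n. \tag{4.10}
$$

**Step 2.** We discretize $\mathcal F$. Let $\varepsilon_0>0$ and $p\le\log n$, to be chosen below, and set $\varepsilon_k=e^{-k}\varepsilon_0$ and $\varepsilon=\varepsilon_p$. Take nested sets $I_0\subset\dots\subset I_p=I$ in $\mathcal F$, each $I_k$ being maximal among sets with mutual $d_P$-distances greater than $\varepsilon_k$. Choose $\pi_k$ with $d_P(f,\pi_kf)\le\varepsilon_{k-1}$.

For a process $\xi$, let $\omega(\xi)=\sup\{|\xi(f)-\xi(g)|:d_P(f,g)<2\varepsilon\}$. As in Step 1, $\mathbb E\omega(\tilde\alpha_{(j)})\le4M_Z\mathbb E\omega(\alpha_n)$. Let $\xi$ be one of the $\tilde\alpha_{(j)}$ or a bridge. Talagrand's inequality for empirical processes in the first case, and Borell's inequality in the second (see [16]), give with probability at least $1-e^{-t}$

$$
\omega(\xi)\le C\Big(\mathbb E\omega(\xi)+\varepsilon\sqrt t+\frac t{\sqrt n}\Big)\le C\Big(\mathbb E\omega(\xi)+\sqrt n\,\varepsilon^2+\frac t{\sqrt n}\Big). \tag{4.11}
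$$

**Step 3.** We construct the bridges. Let $y(x)=(\bar f(x))_{f\in I}$, and let $\mathcal Y$ be the closed convex symmetric hull of $\{M_Zy(x):x\in\mathcal X\}$. Put

$$
\hat\Sigma=\sum_iy(X_i)y(X_i)^T,\qquad\Sigma=\mathbb E\hat\Sigma,\qquad S_{(j)}=\sqrt n\,(\tilde\alpha_{(j)}(f))_{f\in I}.
$$

Proposition 2 couples $S_{(0)}$ with a vector $V_0\sim N(0,\Sigma)$.

Let $j\ge1$. Given the sample, (1.1) shows that $S_{(j)}$ is a sum of independent centered vectors of $\mathcal Y$, with covariance $\hat\Sigma$. Proposition 2 and (3.3) couple it with a vector $V_j$ whose conditional law given the sample is $N(0,\Sigma)$.

Draw $V_0$ and the pairs $((Z_{i,(j)})_{i\le n},V_j)$, $j\ge1$, conditionally independently given the sample. The weights then have the required joint law. The $V_j$, $j\ge1$, are i.i.d. and independent of the pair formed by the sample and $V_0$. By (4.3), for $\kappa$ large enough and every $j\ge0$,

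$$
\log\mathbb E\exp\big(\|S_{(j)}-V_j\|/\kappa\big)\le C\big(\Lambda_n+\mathcal E_n(\Sigma)\big). \tag{4.12}
$$

Let $\mathsf L$ be the linear map such that $\mathbb E(\mathbb G\mid\mathbb G_{|I})=\mathsf L(\mathbb G_{|I})$. Take independent bridges $\mathbb G'_j$, independent of everything else, and set

$$
\mathbb G_{n,(j)}=\mathbb G'_j+\mathsf L\big(n^{-1/2}V_j-\mathbb G'_{j|I}\big).
$$

These are independent $P$-Brownian bridges, equal to $n^{-1/2}V_j$ on $I$. Those with $j\ge1$ are jointly independent of the sample.

Since $|e_f-e_g|_\Sigma\le\sqrt n\,d_P(f,g)$, the bounds (4.10)–(4.12) prove (2.1) with $v_n$ replaced by

$$
\bar v_n=\frac{\Lambda_n}{\sqrt n}+\sum_{k=1}^p\varepsilon_{k-1}\sqrt{\ell_k}+\sqrt n\,\varepsilon^2+\mathbb E\omega(\alpha_n)+\mathbb E\omega(\mathbb G).
$$

Here $\ell_k=\log(n|I_k|)$. It remains to bound $\bar v_n$ under each hypothesis.

**Step 4.** Assume (VC). Take $p=0$ and $\varepsilon=n^{-1/2}$, so that $\ell_0\le C\log n$. The maximal inequality for VC-type classes [9, Corollary 5.1] and Dudley's bound give

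$$
\mathbb E\omega(\alpha_n)+\mathbb E\omega(\mathbb G)\le C\big(\varepsilon\sqrt{\log n}+n^{-1/2}\log n\big).
$$

To bound $\rho_n$, note that $\gamma_2$ is a norm and is unchanged by sign changes of columns. It therefore suffices to consider the matrices $A=(\bar f(x_i))_{f\in I,\,i\le n}$. By [17] (see also [20]), $\gamma_2(A)$ is the maximum, over probability vectors $w$ and $w'$, of the sum of the singular values $s_1\ge s_2\ge\dots$ of the matrix $(\sqrt{w_f}\,A_{fi}\sqrt{w'_i})$.

Let $Q$ give mass $w'_i$ to $x_i$. Replace each $f$ by the nearest center of a $u$-cover of $\mathcal F$ for $d_Q$, leaving the constant $P(f)$ unchanged. This yields a matrix of rank at most $c_0u^{-\nu_0}+1$, within Hilbert–Schmidt distance $u$ of the weighted matrix. Hence

$$
ks_{2k}^2\le\sum_{i>k}s_i^2\le Ck^{-2/\nu_0},\qquad k\ge1.
$$

Since also $s_1\le1$, we get $\rho_n\le C\sum_{k\le n}k^{-1/2-1/\nu_0}\le C(n^{1/2-1/\nu_0}+\log n)$. Therefore $\bar v_n\le Cv_n$.

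**Step 5.** Assume (BR). Take $\varepsilon_0=(2b_0^2/\log n)^{1/(2r_0)}$, and let $p$ be the first index with $\varepsilon_p\le n^{-1/(2+2r_0)}$. Then $p\le\log n$. An $\varepsilon_k$-bracket contains at most one point of $I_k$, so $\log|I_k|\le\frac12e^{2r_0k}\log n$. It follows that

$$
\rho_n\le n^{1/4},\qquad\ell_p\le Cn^{r_0/(1+r_0)},\qquad
\sum_{k=1}^p\varepsilon_{k-1}\sqrt{\ell_k}\le C\varepsilon_0\sqrt{\log n}\le C(\log n)^{-\gamma_0}.
$$

The bracketing maximal inequality [24, Lemma 3.4.2] and Dudley's bound give

$$
\mathbb E\omega(\alpha_n)+\mathbb E\omega(\mathbb G)\le C\big(\varepsilon^{1-r_0}+n^{-1/2}\varepsilon^{-2r_0}\big).
$$

Because $r_0<1$, every term of $\bar v_n$ other than the sum over $k$ is bounded by a negative power of $n$. Hence $\bar v_n\le C(\log n)^{-\gamma_0}$.

**Step 6.** Assume only (D). Take $\varepsilon_0=\lambda_n(\log n)^{-1/2}$, and let $p$ be the first index with $\varepsilon_p\le\lambda_nn^{-1/4}$. If $\lambda_n\to0$ slowly enough, (D) gives

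$$
\log|I_0|=o(\log n),\qquad\log|I|=o\big(\sqrt n/(\log n)^4\big).
$$

So $\rho_n\le n^{1/4}$ and $\Lambda_n=o(\sqrt n)$. Moreover $\sqrt n\varepsilon^2\le\lambda_n^2$, and

$$
\sum_{k=1}^p\varepsilon_{k-1}\sqrt{\ell_k}\le C\lambda_n+C\sum_{k\ge1}\big(k+\log(1/\varepsilon_0)\big)^{-2}\to0.
$$

Finally, $\mathbb E\omega(\mathbb G)\to0$ by Dudley's bound, and $\mathbb E\omega(\alpha_n)\to0$ by asymptotic equicontinuity in mean of Donsker classes [24, Lemma 2.3.11]. We take $v_n=\bar v_n$, which completes the proof of Theorem 2.1.

**Step 7.** In all three cases $n^{-1/2}\log n=O(v_n)$. Theorem 2.2 follows from (2.1) with $t=\log(b+1)+\theta\log n$ and a union bound over $0\le j\le b$. $\square$

### 4.7 Proof of Theorem 2.3

**Step 1.** We prove (i). Let $b=\min(b_n,\lfloor e^n\rfloor)$, $x=(\log b)/(16n)$ and $f=\mathbf 1_{[0,x]}$. Since $nx\to\infty$, we have $\mathbb P_n(f)\le2x$ with probability tending to one. On this event, because the weights are nonnegative,

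$$
\alpha_{n,(j)}(f)\ge-\sqrt n\,\mathbb P_n(f)\ge-\frac{\log b}{8\sqrt n}\qquad\text{for all }j\ge1.
$$

The variables $\mathbb G_{n,(j)}(f)$ are independent centered normal, with variance $x(1-x)\ge15x/16$. So, with probability tending to one,

$$
\min_{1\le j\le b}\mathbb G_{n,(j)}(f)\le-\sqrt{x\log b}=-\frac{\log b}{4\sqrt n}.
$$

Thus $E_{n,b_n}\ge(\log b)/(8\sqrt n)$, which gives (i).

**Step 2.** We prove (ii) by counting. Let $(w_k)_{k\ge1}$ be the nonconstant Walsh functions. They are centered, orthonormal and $\pm1$-valued. When $m$ is a power of two, $w_1,\dots,w_{m-1}$ are constant on the dyadic intervals of length $1/m$.

Let $\mathcal F$ consist of the indicators $\mathbf 1_{[0,x]}$ and the functions $\sigma_kw_k$, where either $\sigma_k=k^{-1/\nu_0}$ or $\sigma_k=(\log(k+2))^{-1/(2r_0)}$. All the $\sigma_kw_k$ with $\sigma_k<\varepsilon/2$ lie in a single $\varepsilon$-bracket and a single $\varepsilon$-ball. The indicators have uniform covering numbers and bracketing numbers $O(\varepsilon^{-2})$. So the first class satisfies (VC) when $\nu_0\ge2$, and the second satisfies (BR).

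The vector $(\alpha_n(w_k))_{k<m}$ is determined by $m$ cell counts, so it takes at most $\min(2^{n+m},m^n)$ values. The variables $\mathbb G(\sigma_kw_k)/\sigma_k$ are independent standard normal. Hence, for any coupling and any $z>0$,

$$
\mathbb P\big(\|\alpha_n-\mathbb G\|_{\mathcal F}\le z\sigma_m\big)\le\min(2^{n+m},m^n)\,\big(2\Phi(z)-1\big)^{m-1}.
$$

For the first class take $n\le m<2n$ and $z=1/8$. The right-hand side is then at most $4^m10^{1-m}\to0$.

For the second class take $n^2\le m<2n^2$ and $z=\sqrt{\log n}$. The right-hand side is then at most $\exp(Cn\log n-cn^{3/2}/\sqrt{\log n})\to0$.

In each case $z\sigma_m$ has the announced order. $\square$

### 4.8 Proof of Corollaries 1 and 2

The sufficiency in Corollary 1 follows from Theorem 2.2. If $\log b_n\ge c\sqrt n$ along a subsequence, Theorem 2.3(i) keeps $E_{n,b_n}$ away from zero along it, which proves necessity. Corollary 2 follows from Theorem 2.2, since each order statistic is $1$-Lipschitz for the maximum norm. $\square$

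## References

[1] M. Albertus and P. Berthet. Rates of convergence for the weighted bootstrap of empirical and raking-ratio processes. Preprint hal-01979703 (2019).

[2] S. Alvarez-Andrade and S. Bouzebda. Strong approximations for weighted bootstrap of empirical and quantile processes with applications. *Stat. Methodol.* 11 (2013), 36–52.

[3] J. Beck. Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* 70 (1985), 289–306.

[4] P. Berthet and D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* 51 (2006), 155–172.

[5] S. Bouzebda and O. El-Dakkak. Approximation for general bootstrap of empirical processes with an application to kernel-type density estimation. arXiv:0903.4954.

[6] A. Bücher and I. Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. arXiv:1706.01031.

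[7] M. D. Cattaneo, R. P. Masini and W. G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795.

[8] M. D. Cattaneo and R. R. Yu. Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[9] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42 (2014), 1564–1597.

[10] V. Chernozhukov, D. Chetverikov and K. Kato. Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. arXiv:1502.00352.

[11] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. arXiv:1806.09087.

[12] X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

[13] E. Giné and J. Zinn. Bootstrapping general empirical measures. *Ann. Probab.* 18 (1990), 851–869.

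[14] L. Huang, J. Lin, T. Wang and L. Pang. The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842.

[15] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32 (1975), 111–131.

[16] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.

[17] T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. *Proc. 23rd IEEE Conference on Computational Complexity* (2008), 71–80.

[18] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013), 885–899.

[19] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24 (1996), 857–866.

[20] J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.* (2020), 751–780.

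[21] J. Præstgaard and J. A. Wellner. Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* 21 (1993), 2053–2086.

[22] E. Rio. Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98 (1994), 21–45.

[23] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61 (2008), 1025–1045.

[24] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[25] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
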